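# A Short Proof of the Mitter–Schick Approximation for Robust Kalman Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear system with normal process noise and ε-contaminated normal observation noise, Mitter and Schick approximate the conditional prior density, mean, and covariance of the state by a bank of Kalman filters and smoothers over a window of length ω, of order log(1/ε). A short, self-contained proof is given that the error is $O_p(\omega^2\varepsilon^2)$ as ε → 0, uniformly in time. The system is assumed bounded, non-degenerate, and uniformly observable and controllable. The outliers have zero mean, finite variance, and a density, which is assumed bounded for the mean and covariance formulas. One normalizing constant in those two formulas is corrected, and an example shows that the correction is necessary.

## 1. Introduction

When any observation may be an outlier, the exact conditional distribution of the state of a linear system is a mixture with one component for every possible set of outlier times. The main result of Mitter and Schick [6, Theorems 4.3–4.4] is that very few components are needed: the one with no outlier, and those with a single recent outlier. The difficulty is uniformity in time, since a long record contains many outliers and the retained components then have almost no prior probability.

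In what follows, $\mathbf N(\mu,\Sigma)$ is a normal law, $\mathrm N(x;\mu,\Sigma)$ is its density, and $|\cdot|$ is the Euclidean or operator norm. The model is

$$z_n=H_n\theta_n+D_nv_n,\qquad \theta_{n+1}=F_n\theta_n+w_n,\qquad n=0,1,\dots \tag{1.1}$$

The variables $\theta_0\sim\mathbf N(\bar\theta_0,M_0)$, $w_n\sim\mathbf N(0,Q_n)$, and $v_n\sim(1-\varepsilon)\mathbf N(0,I)+\varepsilon G$ are all independent, and $0<\varepsilon<1$. The outlier law $G$ has zero mean, finite covariance, and density $h$. The *nominal* model is the one with $v_n\sim\mathbf N(0,I)$, and $K_n$ denotes its Kalman gain. With $F_{j,k}:=F_{j-1}\cdots F_k$, the following are assumed throughout.

**(A1)** The sequences $F_n,H_n,Q_n,D_n,D_n^{-1}$ are bounded, and each $\operatorname{Cov}\theta_n$ is nonsingular.

**(A2)** There are an integer $r$ and a $\beta>0$ such that, for all $k$,

$$\sum_{j=k}^{k+r-1}F_{j,k}^TH_j^TH_jF_{j,k}\ge\beta I,\qquad \sum_{j=k}^{k+r-1}F_{k+r,j+1}Q_jF_{k+r,j+1}^T\ge\beta I .$$

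**(A3)** The number $0<\delta<1$ is a stability rate of the nominal filter. That is, for some $\lambda$ and all $m\le n$,

$$\Phi_{n,m}:=(I-K_nH_n)F_{n-1}\cdots(I-K_{m+1}H_{m+1})F_m\quad\text{satisfies}\quad|\Phi_{n,m}|\le\lambda\delta^{n-m}.$$

Let $\omega$ be the least integer with $\delta^\omega\le\varepsilon$, suppose that $\omega\varepsilon<1$, and put

$$\ell:=\min(n,\omega). \tag{1.2}$$

The notation $X=O_p(a)$ means that for every $\eta>0$ there is a $K$ such that $P(|X|>Ka)\le\eta$ for all sufficiently small $\varepsilon$, uniformly in $n$. Constants $C$ may change from line to line, and depend only on the system, $\lambda$, $\delta$, and the covariance of $G$.

These hypotheses are taken from [6], with three conventions made explicit.

- Nonsingularity in (A1) is automatic for $n\ge r$. For smaller $n$ it is needed for the densities and inverses in [6] to exist.
- Exponential stability is understood uniformly in the starting time. Read from time 0 alone, it would say nothing about $\delta$ when $F_0=0$. If (A3) is instead imposed on the gains computed from the full covariance of $v_n$, letting $\varepsilon\to0$ gives the present form.
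- Convolutions use the density $h_k$ of $D_k\xi$, where $\xi\sim G$. This is written simply as $h$ in [6].

One correction is also required. For $n\ge\omega$, the normalizing constant in [6, (4.42) and (4.50)] uses a window that is one observation too short, and (4.42) is false as printed. Section 4 gives the correct constant and a counterexample to the printed one.

The proof outlined in [6] expands the density by induction. It absorbs old terms by means of a comparison between Kalman filters and a Chernoff bound, estimates the remainder combinatorially, and then applies a theorem of Masreliez [5] term by term. For details it refers to Schick [10:122–124, 130–144, 147–157], and for an abbreviated version to Schick and Mitter [11]. The comparisons and the correction made here refer to the text of [6]. No other proof appears to have been published. Related time-uniform bounds, under different hypotheses, are given by Chopin, Del Moral, and Rubenthaler [1] for filters with truncated memory, and by Del Moral and Gerber [2] for general perturbations.

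Several ingredients below are classical. Covariance bounds from observability and controllability can be found in Jazwinski [4]. That a linear filter forgets a non-normal initial law was studied by Sowers and Makowski [12] and by Ocone and Pardoux [8], and Lemma 3.1 is a quantitative statement of that kind. The score identity in Section 4 is that of Masreliez [5], a form of Tweedie's formula (Robbins [9], Efron [3]). Each is proved here in the form required.

The purpose of this paper is to replace the expansion and its remainder estimates by a single subtraction. Once the Kalman density is subtracted, the contribution of any set of outliers is controlled by the age of its last member. Errors of normalization then multiply a quantity that is already of order $\varepsilon$, so crude bounds on them suffice. One estimate, Theorem 3.2, covers the density, the mean, and the covariance for all $n$. The separate stochastic approximation result [6, Theorem 3.1] plays no part in this approximation and is not treated.

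## 2. The Nominal Filter

Fix $n$. Let $Z$ be either $(z_0,\dots,z_{n-1})$, the *prior case*, or $(z_0,\dots,z_n)$, the *posterior case*. Let $S$ be the set of observation times in $Z$ at which $v_k$ is drawn from $G$. A subscript $S$ denotes conditioning on this set, so that the subscript $\emptyset$ refers to the nominal model.

Let $\mu=\mu(Z)$ and $M$ be the nominal conditional mean and covariance of $\theta_n$ given $Z$, and put $\varphi:=\mathrm N(\cdot\,;\mu,M)$. In the prior case at time $m$, the mean and covariance are written $\theta_m^0$ and $M_m^0$.

Two elementary facts will be used. First, by (A1) and (A2),

$$\operatorname{Cov}(\theta_n\mid\theta_m)\ge\beta I\quad(n-m\ge r),\qquad \operatorname{Cov}\theta_n\ge C^{-1}I\quad(n\ge0). \tag{2.1}$$

Second, given $S$, the noises remain independent, with their nominal means and with covariances at most $C$ times the nominal ones. Hence every affine function $X$ of $\theta_0$ and the noises with $E_\emptyset X=0$ satisfies

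$$E_S|X|^2\le C\,E_\emptyset|X|^2\quad\text{for every }S. \tag{2.2}$$

**Lemma 2.1** *For $0\le m\le n$,*

$$C^{-1}I\le\operatorname{Cov}_\emptyset(\theta_m\mid Z)\le M_m^0\le CI. \tag{2.3}$$

*Moreover, there are a matrix $L$ and a linear function $X$ of the noises $w_k,v_k$, $k\ge m$, such that*

$$\theta_n-\mu=L(\theta_m-\theta_m^0)+X,\qquad |L|\le C\delta^{n-m},\qquad E_S|X|^2\le C \tag{2.4}$$

*for every $S$, and*

$$|\operatorname{Cov}_\emptyset(\theta_n,\theta_m\mid Z)|\le C\delta^{n-m}. \tag{2.5}$$

**Proof** For $m\ge r$, estimate $\theta_{m-r}$ by least squares from $z_{m-r},\dots,z_{m-1}$, and multiply by $F_{m,m-r}$. By observability, the error of this estimate of $\theta_m$ is a linear combination of at most $2r$ noises with bounded coefficients. The Kalman predictor does at least as well, so $M_m^0\le CI$. For $m<r$, use $M_m^0\le\operatorname{Cov}\theta_m$. Further observations can only reduce the covariance, which gives the upper bounds in (2.3).

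For the lower bound, express the nominal initial state and noises in terms of a standard normal vector $\zeta$, and fix a unit vector $x$. Displace $\zeta$ in three steps:

1. Move $\theta_m$ by $x$, using the preceding $r$ process noises. If $m<r$, use $\theta_0$ and all preceding process noises.
2. Use the next $r$ process noises to return the state to its original path at time $m+r$.
3. At most $2r$ states have moved. Adjust the corresponding $v_k$ so that no observation changes.

By (2.1) and (A1), this can be done with a deterministic displacement $d$ satisfying $|d|\le C$. Write $x^T(\theta_m-E_\emptyset[\theta_m\mid Z])=b^T\zeta$. The displacement increases this quantity by 1, so $b^Td=1$. Its variance $|b|^2$ is therefore at least $|d|^{-2}$, proving (2.3).

The gains are now bounded, by (2.3) and (A1). Iterating the Kalman error recursion gives the decomposition in (2.4). In the posterior case, $L=\Phi_{n,m}(I-K_mH_m)$. In the prior case, $L=F_{n-1}\Phi_{n-1,m}(I-K_mH_m)$, or $L=I$ if $m=n$. Thus (A3) bounds $L$.

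In the nominal model the two terms in (2.4) are independent, so $E_\emptyset|X|^2\le\operatorname{tr}M\le C$, and (2.2) applies. Finally, $\theta_n-\mu$ is nominally independent of $Z$. The covariance in (2.5) therefore equals $E_\emptyset[(\theta_n-\mu)(\theta_m-\theta_m^0)^T]=LM_m^0$. QED

Note that (A3) only names a rate. The existence of one under (A1)–(A2) is due to Moore and Anderson [7], and it also follows from the argument just given, since (2.3) did not use (A3). In the prior case with $n=m+r$, the displacement that moves $\theta_n$ leaves $\theta_m$ and $Z$ fixed, so $\operatorname{Cov}_\emptyset X\ge C^{-1}I$. Hence $LM_m^0L^T\le(1-c)M_{m+r}^0$ for a fixed $c>0$. Iteration and (2.3) give exponential decay, uniformly in the starting time.

## 3. Finite-Window Approximation

Let $g_S(x,Z)$ be the joint density of $(\theta_n,Z)$ given $S$, so that $g:=\sum_SP(S)g_S$ is the true joint density. These densities are defined at every $x$ by using the normal conditional law of the other states given $\theta_n=x$.

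Fix any point $x_0$ of the state space; no constant will depend on it. For a function $u(x,Z)$, define

$$\|u\|:=|u(x_0,Z)|+\int(1+|x-\mu|^2)\,|u(x,Z)|\,dx,\qquad [u]:=\int\|u\|\,dZ, \tag{3.1}$$

$$Ru:=u-\varphi\int u\,dx. \tag{3.2}$$

Thus $\|u\|$ is a function of $Z$, while $[u]$ is a number. The map $R$ is linear and annihilates every function of the form $c(Z)\varphi$. By (2.3), $\|\varphi\|\le C$, and so $[Ru]\le C[u]$.

The effect of an arbitrary set of outliers is bounded by the following lemma.

**Lemma 3.1** *For every $S$, $[g_S]\le C$. Furthermore, $Rg_\emptyset=0$ and*

$$[Rg_S]\le C\delta^{\,n-\max S}\qquad(S\ne\emptyset). \tag{3.3}$$

*Consequently, $[Rg]\le C\varepsilon$.*

**Proof** The states are independent of $S$. Hence $[g_S]$ equals the unconditional density of $\theta_n$ at $x_0$, plus $1+E_S|\theta_n-\mu|^2$. This is bounded by (2.1)–(2.3). The identity $Rg_\emptyset=0$ holds by the definition of $\varphi$.

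Put $m=1+\max S$. Since $[Rg_S]\le C$, it suffices to prove (3.3) when $n-m$ exceeds a fixed constant. Let

$$B=\operatorname{Cov}_\emptyset(\theta_n,\theta_m\mid Z),\qquad J=\operatorname{Cov}_\emptyset(\theta_m\mid Z).$$

The nominal law of $\theta_n$ given $(\theta_m,Z)$ is $\mathbf N(\mu+a,M-\Delta)$, where

$$a=BJ^{-1}(\theta_m-E_\emptyset[\theta_m\mid Z]),\qquad \Delta=BJ^{-1}B^T.$$

By the Markov property, this conditional law is determined by the model from time $m$ onward. It is therefore the same given $S$. By Lemma 2.1 and (2.2),

$$\operatorname{tr}\Delta=E_\emptyset|a|^2\le C\delta^{2(n-m)},\qquad E_S|a|^2\le C\delta^{2(n-m)}. \tag{3.4}$$

Once $n-m$ exceeds a fixed constant, $\Delta\le M/2$, and then

$$\|\mathrm N(\cdot\,;\mu+a,M-\Delta)-\varphi\|\le C(|a|+|a|^2+|\Delta|). \tag{3.5}$$

For $|a|\le1$, this is the mean value theorem: along the segment joining the two parameter values, the derivatives of the density in its parameters are bounded by $Ce^{-|x-\mu|^2/C}$. For $|a|>1$, each of the two densities has norm at most $C|a|^2$.

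The density of $\theta_n$ given $Z$ and $S$ is the average of $\mathrm N(\cdot\,;\mu+a,M-\Delta)$ over the conditional law of $\theta_m$. Hence $[Rg_S]$ is at most the $E_S$-expectation of the left side of (3.5), and (3.4) gives (3.3).

Finally, $P(\max S=k)\le\varepsilon$ for each $k$. Thus $[Rg]\le C\varepsilon\sum_{k\le n}\delta^{n-k}\le C\varepsilon$. QED

From now on put $m:=n-\ell$, and let the *window* $\mathcal W$ consist of the observation times $k\ge m$ in $Z$. It has $\ell$ elements in the prior case and $\ell+1$ in the posterior case.

Let $f$ be the true conditional density of $\theta_n$ given $Z$. Let $\hat f$ be the probability density in $x$ proportional to

$$(1-\varepsilon)^{|\mathcal W|}g_\emptyset+\varepsilon(1-\varepsilon)^{|\mathcal W|-1}\sum_{k\in\mathcal W}g_{\{k\}}. \tag{3.6}$$

**Theorem 3.2** *Under the assumptions of Section 1, in both the prior and the posterior case, for all $n$ and all $t\ge1$,*

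$$P\big(\|f-\hat f\|>4t^2\ell^2\varepsilon^2\big)\le C\,(t^{-1}+\ell\varepsilon). \tag{3.7}$$

*Here $P$ is the true law, which allows outliers at all times. Since $\omega\varepsilon\to0$ as $\varepsilon\to0$, it follows that $\|f-\hat f\|=O_p(\ell^2\varepsilon^2)$.*

**Proof** If $n=0$, then $f=\hat f$, so suppose that $\ell\ge1$. Suppose also that $\omega\ge r$, since otherwise $\varepsilon>\delta^r$ and (3.7) holds by enlarging $C$.

Write $g=g^0+g^1+g^2$, grouping the terms $P(S)g_S$ according to whether the window contains no outlier, one, or at least two. The last event has probability at most $\binom{\ell+1}{2}\varepsilon^2$. In $g^0$, any outlier precedes time $m$, which is possible only if $n-m=\omega$. Lemma 3.1 therefore gives

$$[g^2]\le C\ell^2\varepsilon^2,\qquad [Rg^0]\le C\varepsilon\sum_{0\le k<m}\delta^{n-k}\le C\varepsilon\delta^\omega\le C\varepsilon^2. \tag{3.8}$$

Split $Z=(Z',Z'')$ into the observations before and within the window. Let $c(Z')$ be the ratio of the true density of $Z'$ to its nominal density, with $c=1$ if $m=0$. Multiply the two terms of (3.6) by $c(Z')$, and call the results $\hat g^0$ and $\hat g^1$. Then $\hat g:=\hat g^0+\hat g^1$ is still proportional to $\hat f$, and $R\hat g^0=0$. The next step is to show that

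$$[g^0-\hat g^0]\le C\varepsilon,\qquad [g^1-\hat g^1]\le C\ell\varepsilon^2. \tag{3.9}$$

Both differences vanish if $m=0$, so let $m>0$. For $j=0,1$, the function $g^j$ is obtained by propagating the true joint density of $(\theta_m,Z')$ through the window. The function $\hat g^j$ is obtained in the same way from the true density of $Z'$ times $\mathrm N(y;\theta_m^0,M_m^0)$. The difference $d(y,Z')$ of these starting densities is exactly $Rg$ for the prior case at time $m$. By Lemma 3.1,

$$\iint(1+|y-\theta_m^0|^2)\,|d(y,Z')|\,dy\,dZ'\le C\varepsilon. \tag{3.10}$$

Let $k_A(x,Z''\mid y)$ be the density of $(\theta_n,Z'')$ given $\theta_m=y$ and $S\cap\mathcal W=A$. It exists because $n-m\ge r$. Then

$$g^j-\hat g^j=\sum_{A\subseteq\mathcal W,\ |A|=j}P(S\cap\mathcal W=A)\int k_A(x,Z''\mid y)\,d(y,Z')\,dy .$$

Moreover, $\int\|k_A(\cdot,Z''\mid y)\|\,dZ''\le C(1+|y-\theta_m^0|^2)$. Indeed, the point value in (3.1) contributes the transition density from $y$ to $x_0$, which is bounded by (2.1), and the weighted integral is bounded by (2.4). The probabilities in the sum total at most 1 for $j=0$, and at most $2\ell\varepsilon$ for $j=1$. Thus (3.10) proves (3.9).

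Combining (3.8) and (3.9), and using $\ell\varepsilon<1$,

$$[R(g-\hat g)]\le C\ell^2\varepsilon^2,\qquad [g-\hat g]\le C\ell\varepsilon. \tag{3.11}$$

It remains to normalize. Put $\rho=\int g\,dx$, $\hat\rho=\int\hat g\,dx$, and $Y=\hat\rho/\rho-1$. Both $\rho$ and $\hat\rho$ are positive, and $\rho$ is the true density of $Z$. Since $Rg=\rho(f-\varphi)$ and $R\hat g=\hat\rho(\hat f-\varphi)$,

$$(1+Y)(f-\hat f)=\frac{R(g-\hat g)}{\rho}+Y\,(f-\varphi). \tag{3.12}$$

By (3.11) and Lemma 3.1,

$$E\,\frac{\|R(g-\hat g)\|}{\rho}\le C\ell^2\varepsilon^2,\qquad E|Y|\le C\ell\varepsilon,\qquad E\|f-\varphi\|\le C\varepsilon.$$

By Markov's inequality, outside an event of probability at most $C(t^{-1}+\ell\varepsilon)$, these three random variables are bounded by $t\ell^2\varepsilon^2$, $\min(t\ell\varepsilon,\tfrac12)$, and $t\varepsilon$, respectively. Equation (3.12) then gives $\|f-\hat f\|\le4t^2\ell^2\varepsilon^2$. QED

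This completes the error analysis. The next section writes $\hat f$ and its moments in the notation of [6].

## 4. Conditional Mean Estimation

For $1\le i\le n$, let $Z_n^i$ be $(z_0,\dots,z_{n-1})$ with $z_{i-1}$ deleted. For $i=0$, delete nothing. In the nominal model, define:

- $\kappa_n^i$, the density of $Z_n^i$;
- $\theta_n^i$ and $M_n^i$, the mean and covariance of $\theta_n$ given $Z_n^i$;
- for $i\ge1$, $\nu_n^i$ and $W_n^i$, the mean and covariance of $\theta_{i-1}$ given $Z_n^i$;
- for $i\ge1$, $V_n^i:=\operatorname{Cov}_\emptyset(\theta_{i-1},\theta_n\mid Z_n^i)(M_n^i)^{-1}$.

Put also

$$\gamma_n^i=z_n-H_n\theta_n^i,\qquad \Gamma_n^i=H_nM_n^iH_n^T+D_nD_n^T,$$

$$K_n^i=M_n^iH_n^T(\Gamma_n^i)^{-1},\qquad P_n^i=(I-K_n^iH_n)M_n^i.$$

Conditioning the normal pair $(\theta_{i-1},\theta_n)$ on $z_n$ changes its cross-covariance from $V_n^iM_n^i$ to $V_n^iP_n^i$. This conditioning step, followed by (1.1), gives

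$$\begin{aligned}
\theta_{n+1}^i&=F_n(\theta_n^i+K_n^i\gamma_n^i), & M_{n+1}^i&=F_nP_n^iF_n^T+Q_n,\\
\nu_{n+1}^i&=\nu_n^i+V_n^iK_n^i\gamma_n^i, & W_{n+1}^i&=W_n^i-V_n^iK_n^iH_nM_n^i(V_n^i)^T,\\
\kappa_{n+1}^i&=\kappa_n^i\,\mathrm N(\gamma_n^i;0,\Gamma_n^i), & V_{n+1}^i&=V_n^iP_n^iF_n^T(M_{n+1}^i)^{-1}.
\end{aligned} \tag{4.1}$$

The initial values are $\theta_0^0=\bar\theta_0$, $M_0^0=M_0$, $\kappa_0^0=1$, and, since $Z_i^i=Z_{i-1}^0$,

$$\begin{aligned}
\theta_i^i&=F_{i-1}\theta_{i-1}^0, & M_i^i&=F_{i-1}M_{i-1}^0F_{i-1}^T+Q_{i-1}, & \kappa_i^i&=\kappa_{i-1}^0,\\
\nu_i^i&=\theta_{i-1}^0, & V_i^i&=M_{i-1}^0F_{i-1}^T(M_i^i)^{-1}, & W_i^i&=M_{i-1}^0.
\end{aligned} \tag{4.2}$$

These are the filters and smoothers of [6, (4.17)–(4.33)]. Finally, let

$$y_n^i:=z_{i-1}-H_{i-1}\nu_n^i,\qquad b_k(y;\Lambda):=E\,h_k(y-U),\quad U\sim\mathbf N(0,\Lambda).$$

For nonsingular $\Lambda$, $b_k(y;\Lambda)$ is the convolution $\int\mathrm N(y-\xi;0,\Lambda)h_k(\xi)\,d\xi$ used in [6]. Below, $\sum_i$ runs over $n-\ell+1\le i\le n$.

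The approximation of the conditional prior [6, Theorem 4.3] is as follows.

**Theorem 4.1** *Under the assumptions of Section 1, the density of $\theta_n$ given $z_0,\dots,z_{n-1}$ satisfies, at each point $x$,*

$$\begin{aligned}
f(x)={}&(1-\varepsilon)^\ell\kappa_n\kappa_n^0\,\mathrm N(x;\theta_n^0,M_n^0)\\
&+\varepsilon(1-\varepsilon)^{\ell-1}\kappa_n\sum_i\kappa_n^i\,\mathrm N(x;\theta_n^i,M_n^i)\,c_n^i(x)+O_p(\ell^2\varepsilon^2),
\end{aligned} \tag{4.3}$$

*where*

$$c_n^i(x)=b_{i-1}\Big(y_n^i-H_{i-1}V_n^i(x-\theta_n^i);\ H_{i-1}\big(W_n^i-V_n^iM_n^i(V_n^i)^T\big)H_{i-1}^T\Big),$$

$$\kappa_n^{-1}=(1-\varepsilon)^\ell\kappa_n^0+\varepsilon(1-\varepsilon)^{\ell-1}\sum_i\kappa_n^i\,b_{i-1}(y_n^i;H_{i-1}W_n^iH_{i-1}^T). \tag{4.4}$$

*The constants in the error term do not depend on $x$. The error is also $O_p(\ell^2\varepsilon^2)$ in $L^1(dx)$.*

**Proof** In the prior case, $g_\emptyset=\kappa_n^0\mathrm N(x;\theta_n^0,M_n^0)$. Given $S=\{i-1\}$, the states and $Z_n^i$ have their nominal joint law. Factoring the density in the order $Z_n^i$, $\theta_n$, $z_{i-1}$ gives

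$$g_{\{i-1\}}=\kappa_n^i\,\mathrm N(x;\theta_n^i,M_n^i)\,c_n^i(x).$$

Omitting $\theta_n$ from the factorization shows that the integral over $x$ is $\kappa_n^ib_{i-1}(y_n^i;H_{i-1}W_n^iH_{i-1}^T)$. The explicit part of (4.3) is therefore $\hat f$, and Theorem 3.2 applies with $x_0=x$. QED

Now let $T_n$ and $\Sigma_n$ be the true conditional mean and covariance of $\theta_n$ given $z_0,\dots,z_n$. For the index 0, and for $i\ge1$, define

$$\begin{aligned}
u_n^0(y)&=(1-\varepsilon)\mathrm N(y;0,\Gamma_n^0)+\varepsilon\,b_n(y;H_nM_n^0H_n^T), & \pi_n^0&=\kappa_n^0\,u_n^0(\gamma_n^0),\\
u_n^i(y)&=b_{i-1}(y;H_{i-1}W_{n+1}^iH_{i-1}^T), & \pi_n^i&=(1-\varepsilon)\kappa_{n+1}^i\,u_n^i(y_{n+1}^i).
\end{aligned}$$

Let $\psi_n^i=-\nabla\log u_n^i$ and $\Psi_n^i=-\nabla^2\log u_n^i$, evaluated at $\gamma_n^0$ for $i=0$ and at $y_{n+1}^i$ otherwise. Put

$$B_n^0=H_nM_n^0,\qquad B_n^i=H_{i-1}V_n^iP_n^i .$$

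Only derivatives along the range of $B_n^i$ are used, and the proof shows that these exist. The weights are

$$\alpha_n^0=(1-\varepsilon)^\ell\,\tilde\kappa_{n+1}\pi_n^0,\qquad \alpha_n^i=\varepsilon(1-\varepsilon)^{\ell-1}\tilde\kappa_{n+1}\pi_n^i,$$

$$\tilde\kappa_{n+1}^{-1}=(1-\varepsilon)^\ell\pi_n^0+\varepsilon(1-\varepsilon)^{\ell-1}\sum_i\pi_n^i, \tag{4.5}$$

so that they sum to one. Terms of weight zero are omitted.

The approximation of the conditional mean and covariance [6, Theorem 4.4], with the normalization (4.5), is as follows.

**Theorem 4.2** *Under the assumptions of Section 1, if $h$ is bounded, then*

$$T_n=\alpha_n^0T_n^0+\sum_i\alpha_n^iT_n^i+O_p(\ell^2\varepsilon^2), \tag{4.6}$$

$$\Sigma_n=\alpha_n^0\Sigma_n^0+\sum_i\alpha_n^i\Sigma_n^i+O_p(\ell^2\varepsilon^2), \tag{4.7}$$

*where*

$$\begin{aligned}
T_n^0&=\theta_n^0+(B_n^0)^T\psi_n^0,\\
T_n^i&=\theta_n^i+K_n^i\gamma_n^i+(B_n^i)^T\psi_n^i,\\
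\Sigma_n^0&=M_n^0-(B_n^0)^T\Psi_n^0B_n^0+(T_n-T_n^0)(T_n-T_n^0)^T,\\
\Sigma_n^i&=P_n^i-(B_n^i)^T\Psi_n^iB_n^i+(T_n-T_n^i)(T_n-T_n^i)^T.
\end{aligned}$$

**Proof** Take the posterior case of (3.6). Merge $S=\emptyset$ and $S=\{n\}$ into component 0, and call $S=\{i-1\}$ component $i$. Their integrals over $x$ are $(1-\varepsilon)^\ell\pi_n^0$ and $\varepsilon(1-\varepsilon)^{\ell-1}\pi_n^i$. Thus $\hat f$ is a mixture with weights $\alpha_n^0,\alpha_n^i$.

In each component only one observation $z_k$ can have non-normal noise, namely $k=n$ or $k=i-1$. Condition on all the other observations. Then $\theta_n\sim\mathbf N(a,P)$, where $(a,P)$ is $(\theta_n^0,M_n^0)$ or $(\theta_n^i+K_n^i\gamma_n^i,P_n^i)$, respectively. Let $U$ be $H_k\theta_k$ minus its conditional mean. It is jointly normal with $\theta_n$, and $\operatorname{Cov}(U,\theta_n)=B:=B_n^i$. The residual of $z_k$ is $y=U+D_kv_k$ and has density $u:=u_n^i$.

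Weighting a normal law by $e^{s^T\theta_n}$ translates $U$ by $Bs$. Bayes' rule therefore gives

$$E[e^{s^T\theta_n}\mid y]=\exp\big(s^Ta+\tfrac12s^TPs\big)\,\frac{u(y-Bs)}{u(y)}. \tag{4.8}$$

The noise density is bounded, so the left side is finite and smooth for all $s$, and hence so is $u(y-Bs)$. Differentiating the logarithm of (4.8) at $s=0$ shows that the component has mean $a+B^T\psi_n^i$ and covariance $P-B^T\Psi_n^iB$.

The explicit parts of (4.6) and (4.7) are consequently

$$\int x\,\hat f\,dx\qquad\text{and}\qquad\int(x-T_n)(x-T_n)^T\hat f\,dx.$$

Since $f$ and $\hat f$ both integrate to one, these differ from $T_n$ and $\Sigma_n$ by at most $\|f-\hat f\|$ and $2(1+|T_n-\mu|^2)\|f-\hat f\|$, respectively. By Jensen's inequality, (2.2), and (2.3), $E|T_n-\mu|^2\le E|\theta_n-\mu|^2\le C$. Theorem 3.2 completes the proof. QED

In computing (4.7), $T_n$ may be replaced by its approximation (4.6). This changes the result only by the outer product of the error in (4.6) with itself.

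For $n<\omega$, the constant $\tilde\kappa_{n+1}$ equals the constant $\kappa_{n+1}$ used in [6]. For $n\ge\omega$ they differ, because the estimator involves $\omega+1$ possible outlier times while (4.4) accounts for only $\omega$.

To see that this matters, take the scalar system with $F_n=0$, $H_n=D_n=Q_n=M_0=1$, $\bar\theta_0=0$, $G=\mathbf N(0,2)$, and $\delta=1/2$. It satisfies all the hypotheses of [6]. With $\Lambda_k:=\mathrm N(z_k;0,3)/\mathrm N(z_k;0,2)$, equations (4.4) and (4.5) give, for $n\ge\omega$,

$$\frac{\kappa_{n+1}}{\tilde\kappa_{n+1}}=1-\varepsilon+\frac{\varepsilon(1-\varepsilon)\Lambda_{n-\omega}}{1-\varepsilon+\varepsilon\sum_{k=n-\omega+1}^n\Lambda_k}=1+\varepsilon(\Lambda_{n-\omega}-1)+o_p(\varepsilon).$$

The last step holds because $E_\emptyset\Lambda_k=1$, $\omega\varepsilon\to0$, and the window is free of outliers with probability tending to one. Here $T_n=z_n/2+o_p(1)$. By Theorem 4.2, the formula with the printed constant is therefore in error by

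$$\tfrac12\,\varepsilon\,(\Lambda_{n-\omega}-1)\,z_n+o_p(\varepsilon).$$

The coefficient of $\varepsilon$ has a non-degenerate limiting law, so this error is not $O_p(\omega^2\varepsilon^2)$.

## 5. Conclusion

The approximations of Mitter and Schick, with one normalizing constant corrected, have been obtained with their stated errors: $O_p(n^2\varepsilon^2)$ for $n\le\omega$ and $O_p(\omega^2\varepsilon^2)$ for $n\ge\omega$. The argument rests on one forgetting estimate, found by conditioning on the state just after the last outlier, and on the identity (3.12). It needs no inductive expansion of the density and no large deviation bound.

Three hypotheses of [6] were not used: boundedness of the open-loop products of the $F_n$, moments of the outlier law beyond the second, and differentiability of its density. In particular, the results also hold for unstable systems satisfying (A1)–(A3). As in [6], the error is controlled in probability. Whether the same rate holds in expectation is not settled here.
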